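# Conditional Planning with Sensing Actions and Static Causal Laws: A Stronger NP Approximation and a Trichotomy for Dependency Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu, Son and Baral gave a sound but incomplete approximation of action theories with sensing actions and static causal laws, under which planning with plans of polynomial size is NP-complete. We define a strictly stronger sound approximation with the same complexity and determine for which dependency patterns it is complete. A pattern records which signed predicates may occur in the laws for which others, and which may be unknown, sensed or required. All patterns allow auxiliary fluents that are always known, allow static dependencies in dynamic laws and initial constraints, and allow sensed literals as preconditions. For the consistent instances of any pattern, bounded-size planning under the possible world semantics is NP-complete, $\Theta_2^P$-complete or $\Sigma_2^P$-complete, and a polynomial-time test tells which. In the first case our approximation accepts exactly the valid plans. In the other two, no sound approximation with a planning problem in NP is complete unless NP = coNP. We also encode the approximation as an answer set program of polynomial size.

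## 1 Introduction

An agent that does not know the state of its environment needs a plan that works in every state it considers possible. If the agent has sensors, the plan may branch on their readings. Under this possible world semantics, deciding whether a plan of polynomial size exists is $\Sigma_2^P$-complete (Baral et al. 2000). Exact planners therefore use more than one level of search, as in quantified answer set programming (Fandinno et al. 2021).

Approximations bring the problem down to NP. The 0-approximation of Son and Baral (2001) keeps only a set of known literals. Tu et al. (2007) extended it to static causal laws. They proved that the extension is sound, that its planning problem is NP-complete, and that a logic program finds its solutions. Later approximations also reason about the past (Vlaeminck et al. 2012; Eppe et al. 2013). All of them can miss valid plans.

**Example 1.** A wire is live whenever $r\ge2$ switches are all on. Starting a motor burns it if all the switches are on and the wire is not live. Nothing is known about the switches or the wire. Starting the motor is safe, because the static law excludes the harmful condition. The 0-approximation treats each literal of that condition as possible, so it rejects the plan. □

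Several sufficient conditions for completeness are known. Son and Tu (2006) gave one for conformant planning without static laws, based on dependencies between literals. Tu et al. (2011) extended it to static laws with at most one body literal. Other results bound a width parameter. Palacios and Geffner (2009) treat deterministic conformant problems, Albore et al. (2009) add sensing, and Bonet and Geffner (2014) add nondeterminism and state constraints. To our knowledge, none of these results covers sensing together with recursive static causal laws that have several body literals, and none shows that its condition is the weakest of its kind.

In this paper we strengthen the theorem of Tu et al. (2007) and prove a matching lower bound. Like them, we assume consistent action theories and plans that are trees of bounded size. We define a sound approximation that accepts every plan they accept and still has an NP-complete planning problem (Theorem 1). We then divide all dependency patterns into three classes. On the first class the approximation is complete for the possible world semantics, with no bound on width (Theorem 2). On the other two, exact planning is $\Theta_2^P$-complete and $\Sigma_2^P$-complete (Theorem 3). So, unless NP = coNP, the approximation is complete on every pattern on which any sound NP approximation is complete. Classifications by causal structure are known for classical planning (Chen and Giménez 2010). We know of none for the present setting.

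The approximation combines known tools: the nogood view of logic programs (Gebser et al. 2012), unfounded sets (Van Gelder et al. 1991), and proofs checked by propagation (Goldberg and Novikov 2003). The completeness proof uses the dependency relation of Son and Tu, together with ideas from renamable Horn formulas (Lewis 1978) and autarkies (Monien and Speckenmeyer 1985). Our main contributions are Theorems 2 and 3.

Section 2 presents the language and the approximation. Section 3 gives the classification, and Section 4 the logic program. Section 5 relates the approximation to the earlier completeness conditions, and Section 6 concludes. The proofs are in Appendices A–C.

## 2 The Language $\mathcal A^c_K$ and Its Approximation

### 2.1 Syntax and Possible World Semantics

We use the language of Tu et al. (2007) over a finite set $\mathbf F$ of fluents. For a set $\varphi$ of literals, $\neg\varphi$ is the set of their complements. The propositions are:

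- dynamic laws $\mathbf{causes}(a,l,\varphi)$, for non-sensing actions $a$;
- static laws $\mathbf{if}(l,\varphi)$;
- executability conditions $\mathbf{executable}(a,\psi)$;
- one proposition $\mathbf{determines}(a,\theta)$ for each sensing action $a$, where exactly one literal of $\theta$ holds in each state;
- initial constraints $\mathbf{initially}(l,\varphi)$, which say that $\varphi$ implies $l$ in the initial state.

We call $l$ the *head* and $\varphi$ the *body*. The original language has only initial constraints with empty bodies, called *v-propositions*. The general form expresses disjunctive initial knowledge.

An *instance* $\mathcal P$ is a set of propositions together with a goal $\mathcal G$, which is a set of literals. Its length $n$ is taken to be at least the number of literals plus the number of propositions.

Let $Cl(\sigma)$ be the closure of $\sigma$ under the static laws. A *state* is a complete and consistent set of literals closed under these laws. An *initial state* also satisfies the initial constraints. An action is executable in $s$ if one of its executability conditions is included in $s$. Let $E(a,s)$ be the set of heads of the dynamic laws of $a$ whose bodies are included in $s$. Following McCain and Turner (1995), a state $s'$ is a *successor* of $s$ under $a$ if
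$$s'=Cl\big(E(a,s)\cup(s\cap s')\big).$$
The *stage* of a literal of $s'$ is the round in which this closure produces it. The literal is *old* if it lies in $s$, and *new* otherwise.

An instance is *consistent* if it has an initial state and every non-sensing action has a successor in every state where it is executable. **All instances in this paper are assumed consistent.** Our algorithms need not check this, and our reductions produce only consistent instances.

A set of fluents is a *control set* if three conditions hold:

1. v-propositions give the values of all its members;
2. its literals head no static law and no other initial constraint;
3. dynamic laws with heads over the set have bodies over the set.

The values of control fluents depend only on the actions performed.

### 2.2 Conditional Plans

A *plan* is a finite tree. A node labelled with a non-sensing action has one child. A node labelled with a sensing action has one child for each literal of $\theta$. Leaves stand for the empty plan.

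Fix a node $\nu$, and let $a_1,\dots,a_t$ be the non-sensing actions strictly above it. For $0\le i\le t$, the *timed literal* $l^i$ says that $l$ holds after $i$ of these actions. We write $\varphi^i=\{l^i\mid l\in\varphi\}$ and $\neg l^i=(\neg l)^i$. If the path to $\nu$ takes the branch $x$ of a sensing action after $i$ non-sensing actions, then $x^i$ is an *observation* of $\nu$.

A *run* is a sequence $s_0,\dots,s_i$ with $i\le t$, where $s_0$ is an initial state, each $a_j$ is executable in $s_{j-1}$, and $s_j$ is a successor of $s_{j-1}$ under $a_j$. A *trajectory* for $\nu$ is a run $s_0,\dots,s_t$ that satisfies the observations.

The *requirement* $\Psi_\nu$ is the family of executability conditions of the action at $\nu$. At a leaf it is $\{\mathcal G\}$.

**Definition 1 (Solution).** A plan is a *solution* if, for every node $\nu$, every trajectory for $\nu$ ends in a state that includes a member of $\Psi_\nu$.

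In a solution, consistency ensures that a trajectory for a non-sensing node extends to a trajectory for its child.

### 2.3 The Approximation

The approximation tries to refute, at each node $\nu$, the existence of a trajectory that violates the requirement. A *nogood* is a set of timed literals that cannot all hold in such a trajectory. The *base nogoods* of $\nu$ are:

1. $\{l^i,\neg l^i\}$, for each literal $l$ and time $i$;
2. $\varphi^i\cup\{\neg l^i\}$, for each $\mathbf{if}(l,\varphi)$ and time $i$;
3. $\varphi^0\cup\{\neg l^0\}$, for each $\mathbf{initially}(l,\varphi)$;
4. $\varphi^{i-1}\cup\{\neg l^i\}$, for each $\mathbf{causes}(a_i,l,\varphi)$;
5. $\{\neg x^i\}$, for each observation $x^i$;
6. $\psi^t$, for each $\psi\in\Psi_\nu$.

Let $\mathcal N$ be a family of sets that contains the base nogoods, and let $X$ be a set of timed literals. A set $\beta$ is *blocked* in $X$ if $X\cup\beta$ includes a member of $\mathcal N$. We say that $X$ has a *conflict* if $\emptyset$ is blocked.

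The next notion describes literals that cannot turn from false to true. A set $Z$ of literals is *quiet at step $i$* in $X$, where $1\le i\le t$, if every $m\in Z$ either has $m^{i-1}\in X$ or satisfies both of the following conditions.

- **(Q1)** For each $\mathbf{causes}(a_i,m,\varphi)$, the set $\varphi^{i-1}$ is blocked.
- **(Q2)** For each $\mathbf{if}(m,\varphi)$, either $\varphi^i$ is blocked, or $\varphi\subseteq Z$, or $\neg y^{i-1}\in X$ for some $y\in\varphi\cap Z$.

**Definition 2 (Closure).** A set $X$ is *closed* if:

- **(R1)** $\neg l^i\in X$ whenever $\{l^i\}$ is blocked;
- **(R2)** $\neg m^i\in X$ whenever $\neg m^{i-1}\in X$ and $m$ belongs to a set that is quiet at step $i$.

Let $cl(\sigma)$ be the least closed superset of $\sigma$. The family $\mathcal N$ *refutes* $\sigma$ if $cl(\sigma)$ has a conflict.

Both rules are monotone in $X$ and in $\mathcal N$. A union of quiet sets is quiet, so the greatest quiet set can be found by repeated deletion. Hence $cl(\sigma)$ exists and can be computed in polynomial time.

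**Definition 3 (Certified Plan).** A *certificate* for $\nu$ is a sequence $\sigma_1,\dots,\sigma_r$ of sets of timed literals such that each of $\sigma_1,\dots,\sigma_r,\emptyset$ is refuted by the base nogoods together with the preceding sets. A plan is *$k$-certified* if every node has a certificate of length at most $k$.

**Example 2.** Tu et al. show incompleteness with the laws $\mathbf{causes}(a,f,\{g\})$ and $\mathbf{causes}(a,f,\{\neg g\})$ and the goal $\{f\}$. Let $a$ be always executable. At the leaf of the plan $[a]$, rule (R1) derives $\neg f^1$ and then $\neg g^0$. These two literals form a base nogood, so $[a]$ is 0-certified. □

### 2.4 Properties of the Approximation

**Theorem 1.** For consistent instances the following hold.

1. Every $k$-certified plan is a solution.
2. Every solution under the 0-approximation of Tu et al. (2007) is 0-certified.
3. Every solution with $N$ nodes is $k$-certified for some $k=O(4^{|\mathbf F|}n^2N)$.
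4. Given $\mathcal P$ and unary numbers $N$ and $k$, deciding whether there is a $k$-certified plan with at most $N$ nodes is NP-complete.

*Proof.* See Appendix A.

It remains to find out when a polynomial $k$ suffices.

## 3 Dependency Patterns

### 3.1 Patterns

A *sort* can be read as a predicate symbol. A *type* is a sort $v$ or its negation $\neg v$. If the fluent $f$ has sort $v$, then the literals $f$ and $\neg f$ have types $v$ and $\neg v$.

**Definition 4 (Pattern).** A *pattern* $H$ over a finite set of sorts consists of:

- sets $U$ (unknown) and $O$ (observable) of types, each closed under complement;
- a set $T\supseteq O$ of types, and a family $\mathcal Q\ni\emptyset$ of sets of types;
- for each type $l$, sets of types $Dyn(l)$, $Sta(l)$ and $Ini(l)$, with $Sta(l)\subseteq Dyn(l)\cap Ini(l)$.

An instance *fits* $H$ if it has a control set, and the other fluents can be given sorts, so that the following hold. Control literals are ignored in these conditions.

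1. Every fluent whose sort is outside $U$ has its value given by a v-proposition.
2. A dynamic law, static law or initial constraint with a head of type $l$ has its body types in $Dyn(l)$, $Sta(l)$ or $Ini(l)$, respectively.
3. Sensed literals have types in $O$, and goal literals have types in $T$.
4. Each action either has exactly one executability condition, with types in $T$, or has all the types of its executability conditions in a single $Q\in\mathcal Q$.

A pattern does not limit the number of fluents of a sort or the length of a body. Every instance fits some pattern, since each fluent can be given its own sort.

### 3.2 Three Classes of Patterns

Put $Dep(l)=Dyn(l)\cup\neg Dyn(\neg l)$, so that $Dep(\neg l)=\neg Dep(l)$. The *relevant* sorts form the least set that contains the sorts occurring in $T$ or in $\mathcal Q$ and that contains, with the sort of $l$, all sorts in $Dep(l)$.

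A *negative cycle* is a cyclic sequence of pairs $(b_i,h_i)$ of types, with $b_i\in Sta(h_i)$ and $b_{i+1}\in\{h_i,\neg h_i\}$, in which $b_{i+1}=\neg h_i$ at least once. It is *relevant* if its sorts are.

A counterexample to a plan must make certain literals true and satisfy certain clauses. We record their types. For $g\in T$ and $Q\in\mathcal Q$, put
$$S_g=O\cup Dyn(\neg g),\qquad K_g=\neg Dyn(g),\qquad S_Q=O,\qquad K_Q=\neg Q.$$
For $q\in T\cup\mathcal Q$, let $D_q$ be the least set that includes $K_q$ and includes $Dep(x)$ for every $x\in S_q\cup D_q$. Informally, $S_q$ describes the single literals and $D_q$ the clauses.

These demands spread further through the constraints on the initial state. A pair $(A,C)$ with $C\subseteq A\subseteq U$ is *admissible* if, for every type $l$:

- **(P1)** if $\neg l\in A$ or $Ini(l)\cap A\ne\emptyset$, then $\neg Ini(l)\cap U\subseteq C$;
- **(P2)** if $Ini(l)\cap A\neq\emptyset$ and $l\in U$, then $l\in A$.

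Let $(A_q,C_q)$ be the least admissible pair with $S_q\cap U\subseteq A_q$ and $D_q\cap U\subseteq C_q$. For $g\in T$, let $(A'_g,C'_g)$ be the least admissible pair with $\{\neg g\}\cap U\subseteq A'_g$. A set of types has a *clash* if it contains a type and its complement.

**Definition 5 (Classes).** A pattern is:

- *hard* if it has a relevant negative cycle or some $C_q$ has a clash;
- *intermediate* if it is not hard and some $C'_g$ has a clash;
- *easy* otherwise.

All these conditions are reachability tests, so the class of a pattern can be computed in polynomial time.

**Example 3.** Take the sorts $on$, $live$ and $burnt$. Let the first two be unknown and let $on$ be observable. Put
$$Sta(live)=Dyn(live)=Ini(live)=\{on,live\},\qquad Dyn(burnt)=\{on,\neg on,\neg live\},$$
and let the other dependency sets be empty. Let $T=\{on,\neg on,live,\neg burnt\}$ and $\mathcal Q=\{\emptyset\}$.

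There is no negative cycle, and all the sets $C_q$ and $C'_g$ lie in $\{\neg on,\neg live\}$. So the pattern is easy. It covers Example 1 and arbitrary switching networks with recursive static laws. A goal may depend on both literals of any number of unknown switches. Adding $live$ to $Dyn(burnt)$ makes the pattern hard.

For an intermediate pattern, take sorts $u$ and $v$ with $U=\{u,\neg u\}$, $O=\emptyset$, $T=\{u\}$ and $\mathcal Q=\{\emptyset\}$. Let the only dependencies be $Sta(v)=Dyn(v)=Ini(v)=\{u,\neg u\}$. □

### 3.3 Completeness and Complexity

**Theorem 2.** Let a consistent instance fit $H$. Suppose that $H$ is easy, or that $H$ is intermediate and every literal true in all initial states is given by a v-proposition. Then every solution with at most $N$ nodes is $(nN)^3$-certified. One polynomial-time algorithm, independent of $H$, computes the certificates.

Let PLAN($H$) be the following problem: given a consistent instance that fits $H$ and a unary number $N$, decide whether there is a solution with at most $N$ nodes. Recall that $\Theta_2^P$ is polynomial time with logarithmically many NP queries.

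**Theorem 3.** PLAN($H$) is NP-complete if $H$ is easy, $\Theta_2^P$-complete if $H$ is intermediate, and $\Sigma_2^P$-complete if $H$ is hard. The negative instances produced by the reductions have no solution of any size. If $Ini=Sta$, the reductions stay within the language of Tu et al. (2007).

*Proofs.* See Appendices B and C.

**Corollary 1.** Assume NP $\neq$ coNP. There is a sound approximation that has its planning problem in NP and accepts all solutions of the consistent instances fitting $H$ if and only if $H$ is easy. In that case $(nN)^3$-certification is such an approximation.

*Proof.* For easy $H$, apply Theorems 1 and 2. For any other $H$, such an approximation would put the coNP-hard problem PLAN($H$) in NP. □

## 4 A Logic Programming Based Planner

We describe a program $\pi_{N,k}(\mathcal P)$ without disjunction. It has two parts.

### 4.1 Generating Rules

Choice rules and constraints select a plan with at most $N$ nodes, numbered so that parents precede children. For each node $\nu$ they also select sets $\sigma_1,\dots,\sigma_k$ of timed literals of $\nu$. Put $\sigma_{k+1}=\emptyset$.

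For each $\nu$ and $j\le k+1$, stratified rules define the following atoms from these choices. We omit the indices $\nu$ and $j$.

- $act(i,a)$ holds if $a=a_i$.
- $avail(\eta)$ holds if $\eta$ names a base nogood of $\nu$ or one of $\sigma_1,\dots,\sigma_{j-1}$.
- $mem(\eta,\lambda)$ holds if the timed literal $\lambda$ belongs to the set named $\eta$.
- $in_0(\lambda)$ holds if $\lambda\in\sigma_j$.

A base nogood is named by its kind, its time, and the literal, proposition or goal it comes from. So there are polynomially many names.

### 4.2 Checking Rules

Let $M=2|\mathbf F|N$ and $0\le r\le M$. Let $\beta$ range over $\emptyset$, the single timed literals, and the timed bodies of laws. We write $may_r(\varphi,i)$ for the atoms $may_r(y,i)$ with $y\in\varphi$.

$$
\begin{array}{rcll}
miss_r(\eta,\beta)&\leftarrow& mem(\eta,\lambda),\ not\ in_r(\lambda) & (\lambda\notin\beta)\\
blk_r(\beta)&\leftarrow& avail(\eta),\ not\ miss_r(\eta,\beta)\\
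pc_r(m,i)&\leftarrow& act(i,a),\ not\ in_r(m^{i-1}),\ not\ blk_r(\varphi^{i-1}) & (\mathbf{causes}(a,m,\varphi))\\
pc_r(m,i)&\leftarrow& pc_r(y,i),\ may_r(\varphi,i),\ not\ in_r(m^{i-1}),\ not\ blk_r(\varphi^{i}) & (\mathbf{if}(m,\varphi),\ y\in\varphi)\\
may_r(y,i)&\leftarrow& pc_r(y,i)\\
may_r(y,i)&\leftarrow& not\ in_r(\neg y^{i-1})\\
in_{r+1}(\lambda)&\leftarrow& in_r(\lambda)\\
in_{r+1}(\neg\lambda)&\leftarrow& blk_r(\{\lambda\})\\
in_{r+1}(\neg m^i)&\leftarrow& act(i,a),\ in_r(\neg m^{i-1}),\ not\ pc_r(m,i)
\end{array}
$$

A final constraint requires $blk_M(\emptyset)$ for every node of the plan and every $j$.

**Theorem 4.** The program $\pi_{N,k}(\mathcal P)$ has size polynomial in $n$, $N$ and $k$. The plans in its answer sets are exactly the $k$-certified plans with at most $N$ nodes. If $\mathcal P$ is consistent and fits an easy pattern, and $k=(nN)^3$, these are exactly the solutions with at most $N$ nodes.

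*Proof.* See Appendix A.

## 5 Relation to Earlier Completeness Conditions

A hard pattern can still have tractable instances. For example, mutual exclusion laws create negative cycles, yet they are harmless in many domains. We show that the ideas behind the earlier completeness results also give short certificates in the presence of static laws and sensing. We work in $\mathcal A^c_K$ and do not give formal translations from the other languages.

A set $R$ of literals is *dependence-closed* if, for each $l\in R$, it includes the body of every dynamic or static law with head $l$ and the complemented body of every such law with head $\neg l$.

**Definition 6 (Traceable Instance).** Let $F'$ be a set of fluents whose literals form a dependence-closed set. An instance is *traceable on $F'$* if, for every state $s$ and successor $s'$, the literals of $s'$ over $F'$ can be ranked so that:

- **(T1)** every new literal is a direct effect, or heads a static law whose body lies in $s'$ and has smaller ranks;
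- **(T2)** for every old literal $l$, each static law with head $\neg l$ has a body literal $y$ such that $\neg y\in s'$ and the rank of $\neg y$ is at most that of $l$.

**Proposition 1.** If every static law has one body literal, the instance is traceable on $\mathbf F$. If an instance fits a pattern with no relevant negative cycle, it is traceable on the control fluents together with the fluents of relevant sorts.

If $\Psi_\nu=\{\psi\}$, the *targets* of $\nu$ are the sets $\{g\}$ with $g\in\psi$. Otherwise its only target is $\bigcup\Psi_\nu$. For a target $\gamma$, let $R(\gamma)$ be the least dependence-closed set that contains $\gamma$ and the complements of the literals observed on the path to $\nu$.

A *cover* for $\gamma$ is a binary decision tree on fluents with the following property. At each leaf, take the literals on its branch and apply unit propagation with the static laws and initial constraints, read as clauses. The result must be inconsistent, or include $s\cap R(\gamma)$ for some initial state $s$.

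**Proposition 2.** Let a consistent instance be traceable on $\mathbf F$. If every target of every node of a solution has a cover with at most $c$ leaves, the solution is $2cn$-certified. If $c=1$, it is 0-certified.

The case $c=1$ corresponds to the condition of Son and Tu (2006) and Tu et al. (2011). Larger covers correspond to the tags and bases of Palacios and Geffner (2009).

The next result adapts the factored belief tracking of Bonet and Geffner (2014) and allows nondeterminism. Fix a control set. A set $B$ of other fluents is *self-contained* if the following propositions mention only fluents of $B$ and control fluents: the static laws and initial constraints that mention $B$, and the dynamic laws with heads over $B$.

**Proposition 3.** Let a solution of a consistent instance have $N$ nodes. Suppose that for every target of every node there are disjoint self-contained sets $B_0,B_1,\dots$ of at most $w$ fluents each, where $B_0$ contains the non-control fluents of the target and the union contains the observed non-control fluents. Then the solution is $k$-certified for some $k=O(4^wn^2N)$.

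*Proofs.* See Appendix A.

## 6 Conclusion and Future Work

We have strengthened the 0-approximation while keeping its planning problem in NP, and classified exact bounded-size planning for all dependency patterns. Unless NP = coNP, no sound NP approximation is complete on more patterns.

The classification uses the conventions of Definition 4. Finer classes, such as those that bound the length of bodies or forbid control literals in static laws, may have further tractable cases. We have not implemented the planner, and the bound $(nN)^3$ would have to be reduced for practical use.

## Appendix A – Proofs Related to the Approximation

To *learn* a set means to append it to a certificate under construction, which is allowed once the set is refuted.

**Lemma 1.** Consider a decision tree with $c$ leaves on the fluents at time $i$. If $\sigma\cup\tau^i$ is refuted for every branch $\tau$, then $\sigma$ can be learned using at most $2c-1$ sets.

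*Proof.* Learn the sets $\sigma\cup\tau^i$ from the leaves upwards. At an inner node, the nogood of one child lets (R1) derive the literal of the other child. This gives a conflict. □

**Lemma 2.** Let the instance be traceable on $F'$, and let $R$ be a dependence-closed set of literals over $F'$. Let $s_0,\dots,s_i$ be a run, and let $X$ be closed with $(s_0\cap R)^0\subseteq X$. Then $(s_i\cap R)^i\subseteq X$.

*Proof.* We use induction on $i$ and, within step $i$, on the rank $r$. A new literal of $R$ of rank $r$ heads a law whose timed body is already in $X$, by (T1). So (R1) derives it.

Let $Z$ consist of the complements of the old literals of $R$ of rank $r$. We show that $Z$ is quiet. Let $m\in Z$, so that $m\notin s_i$.

Every dynamic law of $a_i$ with head $m$ has a body literal $y$ with $\neg y\in s_{i-1}\cap R$. So its timed body is blocked.

For a static law with head $m$, take $y$ from (T2). Then $\neg y\in R$. If $\neg y$ is new or has rank below $r$, then $\neg y^i\in X$ and the body is blocked. Otherwise $y\in Z$ and $\neg y^{i-1}\in X$.

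Thus $Z$ is quiet, and (R2) derives the old literals of $R$ of rank $r$. □

### Proof of Proposition 1

For the first claim, rank the new literals by stage and give all old literals one larger rank. The body literal that derives a new literal is itself new, since $s$ is a state. This gives (T1). Condition (T2) holds because $s'$ is a state.

For the second claim, form a graph on the relevant sorts. It has an edge $(b,h)$ from the sort of $b$ to the sort of $h$ whenever $b\in Sta(h)$. Within a strongly connected component, any edge entering a sort and any edge leaving it are consecutive on some closed walk. There is no negative cycle, so all edges within the component use the same type of that sort. Call these types *inner*.

Rank the control literals first, and then the components in topological order. Within a component, rank first the new literals that are not inner, then all old literals together, and then the new inner literals by stage.

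A static law whose head is not inner has its body among the control literals and earlier components. A new inner literal is a direct effect or is derived from literals of earlier stages. This gives (T1).

For (T2), take any body literal $y$ that is false in $s'$. Either $y$ is a control literal or lies in an earlier component, or $y$ is inner and hence $\neg y$ is not. In each case the rank of $\neg y$ is at most that of the old literals of the component. □

### Proof of Proposition 2

If $\Psi_\nu=\{\psi\}$ and $\gamma=\{g\}$, put $\sigma_\gamma=\{\neg g^t\}$, and say that a set of literals *meets* $\gamma$ if it contains $g$. Otherwise put $\sigma_\gamma=\emptyset$, and say that a set meets $\gamma$ if it includes a member of $\Psi_\nu$. There are at most $n$ targets. Once all the sets $\sigma_\gamma$ are learned, $\emptyset$ is refuted.

Let $\tau$ be a branch of a cover for $\gamma$, and put $X=cl(\sigma_\gamma\cup\tau^0)$. Rule (R1) performs unit propagation. So $X$ has a conflict or includes $(s\cap R(\gamma))^0$ for some initial state $s$.

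In the second case, follow a run from $s$ along the path to $\nu$. If the run contradicts an observation $x^i$, then Lemma 2 gives $\neg x^i\in X$, which is a conflict. Otherwise we obtain a trajectory, and its last state meets $\gamma$. Lemma 2 again gives a conflict. By Lemma 1 we can learn $\sigma_\gamma$ with fewer than $2c$ sets.

If $c=1$, apply the same argument to $X=cl(\emptyset)$ for all targets. It shows that $X$ has a conflict or includes $\psi^t$ for some $\psi\in\Psi_\nu$, which is also a conflict. □

### Proof of Proposition 3

We may assume that $cl(\emptyset)$ has no conflict. By induction on time, (R1) and (R2) then put the values of all control fluents at all times into $cl(\emptyset)$.

Fix a target $\gamma$ and one of its sets $B$. Restrict the instance to $B$ and the control fluents, and ignore executability. Let $V_i$ be the set of valuations of $B$ that are reachable at time $i$ in this restriction, in agreement with the observations on $B$ up to time $i$. By induction on $i$ we learn $v^i$ for every valuation $v\notin V_i$.

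For $i=0$, such a $v^0$ includes a base nogood when combined with the control values. For $i>0$, by Lemma 1 it suffices to refute $u^{i-1}\cup v^i$ for every valuation $u$. This is immediate if $u\notin V_{i-1}$, or if the set includes a base nogood when combined with the control values.

In the remaining case, $v$ satisfies the static laws and the observations and contains the direct effects, but is not a successor of $u$. So the set $Z$ of literals of $v$ that are missing from the right side of the successor equation is non-empty. It is also disjoint from $u$. No dynamic law with a head in $Z$ fires. Every static law with a head in $Z$ has a body literal that is false at time $i$ or belongs to $Z$. Hence $Z$ is quiet, and (R2) gives a conflict.

If $V_t$ is empty for some $B_j$, then Lemma 1 yields $\sigma_\gamma$. It also does so if every member of $V_t$ for $B_0$, with the control values, meets $\gamma$.

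Otherwise, choose for each $B_j$ a sequence of valuations witnessing $V_t\neq\emptyset$, and let the one for $B_0$ fail to meet $\gamma$. No static law or initial constraint links $B_j$ to another non-control fluent. So the $B_j$-part of an initial state can be replaced by any initial valuation of the restriction. Likewise, the successor equation splits, so the $B_j$-part of a successor can be replaced by any successor in the restriction. The chosen sequences therefore extend, step by step, to a trajectory whose last state does not meet $\gamma$. This is impossible in a solution.

For each of at most $n$ targets, $n$ sets and $N$ times, we have learned $O(4^w)$ sets. □

### Proof of Theorem 1

*Item 1.* Let $W$ be the set of timed literals of a trajectory that violates $\Psi_\nu$. It includes no base nogood. We claim that $W$ is closed whenever it includes no member of $\mathcal N$. Rule (R1) holds because $W$ is complete.

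For (R2), let $Z$ be quiet at step $i$ in $W$. Suppose that $Z$ contains a new literal of $s_i$, and let $m$ be one of least stage. By (Q1), $m$ is not a direct effect. So it is derived by a static law whose body $\varphi\subseteq s_i$ has earlier stages. The set $\varphi^i$ is not blocked. By the choice of $m$, we have $\varphi\cap Z\subseteq s_{i-1}$. Thus (Q2) forces $\varphi\subseteq Z$. Then $\varphi\subseteq s_{i-1}$, so $m\in s_{i-1}$, a contradiction.

Hence no subset of $W$ is refuted. By induction, $W$ includes no learned set, and $\emptyset$ is never refuted.

*Item 2.* We recall the 0-approximation. It starts from the closure of the v-propositions. An observation $x$ maps $\delta$ to $Cl(\delta\cup\{x\})$. A non-sensing action $a$ maps $\delta$ to $Cl(e\cup(\delta\setminus\neg pc))$, where $e=Cl(E(a,\delta))$. Here $pc$ is the least set that contains each $m\notin\delta$ for which there is either

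- a law $\mathbf{causes}(a,m,\varphi)$ with $\neg\varphi\cap\delta=\emptyset$, or
- a law $\mathbf{if}(m,\varphi)$ with $\varphi\cap pc\neq\emptyset$ and $\neg\varphi\cap e=\emptyset$.

Branches on which $\delta$ becomes inconsistent are dropped. At every other node, $\delta$ must include a member of the requirement.

Fix $\nu$ and put $X=cl(\emptyset)$. We show that $X$ includes each set $\delta$ on the path to $\nu$ at its time. Rule (R1) handles the v-propositions, the observations, the set $e$ and the operator $Cl$. If $\delta^{i-1}\cup e^i\subseteq X$, then the literals outside $pc$ form a quiet set, by the two clauses above. So (R2) derives $(\delta\setminus\neg pc)^i$. For an accepted plan, it follows that $X$ includes a complementary pair or some $\psi^t$ with $\psi\in\Psi_\nu$.

*Item 3.* Apply Proposition 3 with the empty control set and $B_0=\mathbf F$.

*Item 4.* Guess the plan and the certificates, and compute the closures. For hardness, use the instances with control fluents only from Appendix C. Their solutions are 0-certified by Proposition 2. □

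### Proof of Theorem 4

Once the choices are fixed, the remaining rules are stratified. Suppose that $in_r$ describes $X$. Then $blk_r$ describes the blocked sets. The rules for $pc_r$ and $may_r$ negate the definition of a quiet set, so in their least model $pc_r(\cdot,i)$ is the complement of the greatest set quiet at step $i$. Thus $in_{r+1}$ describes the result of one round of (R1) and (R2).

There are at most $M$ timed literals, so $M$ rounds reach the closure. The constraints therefore hold exactly when the chosen sets form certificates. A shorter certificate can be padded with copies of $\emptyset$. All indices have polynomial range. The last claim follows from Theorems 1 and 2. □

## Appendix B – Proof of Theorem 2

Call a literal *known* if it is a control literal or its type is outside $U$. For a set $X$ of timed literals, put $X_0=\{l\mid l^0\in X\}$.

**Lemma 3.** Let $(A,C)$ be admissible, with no clash in $C$. Let $X$ be closed and without conflict, and let $s^*$ be an initial state. Then there is an initial state $s$ such that:

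1. $s$ contains every literal of $X_0$ that lies in $s^*$ or has its type in $A$;
2. $X_0$ contains every literal of $s$ that is known or has its type in $\neg C$.

*Proof.* Let $Y$ consist of the literals $x\in X_0$ with type in $A$, and the literals $x$ with type in $C$ and $\neg x\notin X_0$. No member of $Y$ has its complement in $X_0$. Since $C$ has no clash, $Y$ is consistent. Put $s=Y\cup(s^*\setminus\neg Y)$.

Property 1 is immediate. A known literal of $s$ lies in $s^*$, so it is given by a v-proposition and lies in $X_0$. If $y$ has its type in $\neg C$ and $y\notin X_0$, then $\neg y\in Y$. This proves property 2.

Suppose that $s$ violates a static law or initial constraint with head $l$ and body $\varphi$. If $\varphi=\emptyset$, then $l\in X_0\cap s^*$, which contradicts property 1. So $\varphi\ne\emptyset$, and $l$ is not a control literal.

Since $s^*$ satisfies the proposition, $Y$ meets $\varphi\cup\{\neg l\}$. Hence (P1) applies to the type of $l$, and every literal of $\varphi$ is known or has its type in $\neg C$. Property 2 gives $\varphi\subseteq X_0$, so $l\in X_0$ by (R1).

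It follows that $\neg l\notin Y$ and, by property 2, that $l$ is not known. Thus $Y$ meets $\varphi$, and (P2) puts the type of $l$ in $A$. Property 1 now gives $l\in s$, a contradiction. □

**The algorithm.** Fix a node $\nu$ of a solution. An *item* is a single timed literal or a timed body of a dynamic or static law. A set is *short* if it is a union of one, two or three items. There are at most $(nN)^3$ short sets. The algorithm learns refuted short sets until no new one remains. This takes polynomial time.

From now on $\mathcal N$ is the final family. It has the following property.

> (∗) If $\sigma\cup\beta$ is short and $\beta$ is not blocked in $cl(\sigma)$, then $\sigma\cup\beta$ is not refuted.

Indeed, a refuted short set $\sigma\cup\beta$ belongs to $\mathcal N$, and so blocks $\beta$ in $cl(\sigma)$.

We assume that $\emptyset$ is not refuted and derive a contradiction.

**Step 1: choosing assumptions.** We choose $q\in T\cup\mathcal Q$ and an unrefuted set $\sigma$ that is a union of at most two items.

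*Case I: the types in $\Psi_\nu$ lie in some $Q\in\mathcal Q$.* Take $q=Q$ and $\sigma=\emptyset$.

*Case II: otherwise.* Then $\Psi_\nu=\{\psi\}$, with types in $T$. Some $g\in\psi$ has $g^t\notin cl(\emptyset)$. Put $m=\neg g$. By (R1) and (∗), the set $\{m^t\}$ is not refuted. Let $q$ be the type of $g$, or $\emptyset\in\mathcal Q$ if $g$ is a control literal.

A *cause at step $i$*, for $1\le i\le t$, is a set $\varphi^{i-1}$ for a law $\mathbf{causes}(a_i,m,\varphi)$, or a set $\varphi^i$ for a law $\mathbf{if}(m,\varphi)$. Let $j$ be the last step with a cause $\beta$ that is not blocked in $cl(\{m^t\})$. If there is none, put $j=0$ and $\beta=\{m^0\}$.

In any closed set containing $m^t$, the set $\{m\}$ is quiet at all steps after $j$. So (R2) would carry $g^i$ forward to $g^t$ whenever $i\ge j$. Therefore:

> (∗∗) A closed set that contains $m^t$ and has no conflict contains no $g^i$ with $j\le i\le t$.

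In particular, $\beta$ is unblocked in $cl(\{m^t\})$ when $j=0$ as well. Put $\sigma=\{m^t\}\cup\beta$. By (∗), it is not refuted.

In both cases, put $X=cl(\sigma)$.

**Step 2: choosing an initial state.** Choose an initial state $s^*$. In Case II with $j=0$ we require $m\in s^*$. This is possible because $m\in X_0$, which implies that no v-proposition gives $g$:

- If $m$ is known, it holds in all initial states.
- If $m$ is not known and $H$ is easy, apply Lemma 3 to $(A'_q,C'_q)$ and any initial state.
- If $H$ is intermediate, the hypothesis of the theorem shows that $g$ fails in some initial state.

Now apply Lemma 3 to $(A_q,C_q)$, $X$ and $s^*$, and call the result $s_0$. In Case II with $j=0$, property 1 gives $m\in s_0$.

Let $R$ consist of the control literals and the literals with types in $\neg D_q$. This set is dependence-closed, and $s_0\cap R\subseteq X_0$ by property 2. If $x$ has its type in $S_q$, then $R\cup\{\neg x\}$ is also dependence-closed. All sorts involved are relevant. By Proposition 1, Lemma 2 applies to these sets.

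**Step 3: single literals.** Let $s_0,\dots,s_i$ be a run. Suppose that $x^i\in X$, where $x$ is a control literal or has its type in $S_q$. We claim that $x\in s_i$.

Suppose that $\neg x\in s_i$. If $\neg x\notin s_0$ or $\neg x\in X_0$, then Lemma 2 for $R\cup\{\neg x\}$ gives $\neg x^i\in X$. This is a conflict.

So $\neg x\in s_0\setminus X_0$. By property 2, $x$ is not known, and hence its type is in $A_q$. By property 1, $x\notin X_0$. So $\{\neg x^0\}$ is not blocked in $X$. By (∗), the set $X'=cl(\sigma\cup\{\neg x^0\})$ has no conflict. But $x^i\in X'$, and Lemma 2 gives $\neg x^i\in X'$. This contradiction proves the claim.

**Step 4: the contradiction.** Every observation of $\nu$ lies in $X$, and its literal is a control literal or has its type in $O\subseteq S_q$. By Step 3, a run from $s_0$ agrees with every observation that it reaches. The plan is a solution, so we can extend the run along the path to a trajectory $s_0,\dots,s_t$ for $\nu$. Its last state includes some $\psi\in\Psi_\nu$.

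In Case I we have $\psi\subseteq R$. Lemma 2 gives $\psi^t\subseteq X$, which is a conflict.

In Case II we have $m\in s_j$. For $j=0$ this was shown in Step 2. For $j>0$, each literal of $\beta$ is a control literal or has its type in $S_q$, so Step 3 shows that the cause $\beta$ holds.

Since $g\in s_t$, the literal $g$ is new at some step $i>j$. So a dynamic or static law with head $g$ fires at that step. Its body lies in $R$, by the definition of $K_q$ or because $g$ is a control literal. Lemma 2 and (R1) give $g^i\in X$. This contradicts (∗∗). □

## Appendix C – Proof of Theorem 3

### Upper Bounds

For any pattern, a trajectory that violates a requirement can be checked in polynomial time. So PLAN($H$) is in $\Sigma_2^P$. For easy $H$, it is in NP by Theorems 1 and 2.

Let $H$ be intermediate. Binary search with $O(\log n)$ NP queries finds the number $b$ of literals that hold in some initial state. One more NP query then does the following. It guesses $b$ such literals with witnessing states, and adds v-propositions for the complements of all other literals. This leaves the solutions unchanged and establishes the hypothesis of Theorem 2. It then guesses a plan and its certificates. Hence PLAN($H$) is in $\Theta_2^P$.

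### A Common Construction

Every reduction uses the following control fluents: a clock $c_0,\dots,c_L$, a vector $y$ of *bits*, and a fluent $done$. Of these, only $c_0$ is true initially. The goal is $\{done\}$.

An action is executable *at clock $i$* if its executability conditions contain $c_i$ and all $\neg c_j$ with $j\ne i$. For each bit, an action at clock 0 makes it true. The action $tick_i$ is executable at clock $i-1$ and moves the clock to $i$. All other actions are executable only at clock $L$. They are sensing actions or *finishing* actions, which make $done$ true. A solution thus fixes $y$ and performs all the ticks before it senses anything.

Suppose that overwriting $s$ with $E(a,s)$ gives a state $s^\circ$. Then $s^\circ$ is a successor. It is the only one, because every successor $s'$ satisfies $E(a,s)\cup(s\cap s')\subseteq s^\circ$. This settles consistency and uniqueness for all the actions below, except the first two ticks in the last reduction.

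Let $z$ be a type, and consider a DNF whose literals are bit literals or have types in $Dyn(z)$. A *gate* for it is a fresh literal $\ell$ of type $z$, initially false, together with a new tick that has one dynamic law with head $\ell$ for each term. From that tick on, $\ell$ stores the value of the DNF.

Call a CNF *single-signed* if, in each clause, the literals other than bit literals all have the same sign. Any CNF can be brought to this form. Replace each $\neg x$ by a new variable $\bar x$, and add the clauses $x\vee\bar x$ and $\neg x\vee\neg\bar x$.

In every reduction below, a solvable instance has a solution of linear size, and we choose $N$ accordingly.

### NP-Hardness

Given a CNF $\alpha(y)$, add a control fluent $ok$ that is initially true. For each clause, let $tick_1$ cause $\neg ok$ if the clause is false. Let the only finishing action require $ok$. A solution exists exactly when $\alpha$ is satisfiable. All fluents are control fluents, so the instance fits every pattern.

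### A Clash in $C_q$

We reduce from the $\Sigma_2^P$-complete problem of deciding $\exists y\,\forall x\,\neg\chi(y,x)$ for a CNF $\chi$ (Stockmeyer 1976). We take $\chi$ to be single-signed.

A *test* is a literal with type in $S_q$. A *trap* is a conjunction of bit literals and literals with types in $\neg K_q$. We shall construct a list of tests and traps. For a given $y$, an initial state *passes* if, after all gates, every test is true and every trap is false.

**The finishing actions.** For each test $e$ with type in $O$, add an action that senses $e$ and a finishing action that requires $\neg e$.

If $q\in\mathcal Q$, add one more finishing action, whose executability conditions are the traps.

If $q=g\in T$, add a fresh literal $m$ of type $\neg g$, initially false, and two final ticks. The first causes $m$ if all tests with types outside $O$ hold. The second causes $\neg m$ if some trap holds. Add a finishing action that requires $\neg m$.

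In both cases the propositions fit $H$. At clock $L$, some finishing action is executable exactly when the initial state does not pass. So if every $y$ has a passing initial state, there is no solution.

If some $y$ has no passing initial state, the following plan is a solution. Choose this $y$, perform the ticks, and sense the tests with types in $O$ in turn. Finish at the first false test. If all are true, use the remaining finishing action.

**Clauses of a type in $D_q$.** Let $\lambda$ be a clause on the bits. Let $\kappa$ be a clause whose literals all have the type $u\in D_q$ and keep their values from some tick on. We claim that, using later gates, we can add one test or trap that is passed exactly when $\kappa\vee\lambda$ holds. The proof is by induction on the derivation of $u\in D_q$.

If $u\in K_q$, take the negation of $\kappa\vee\lambda$ as a trap.

Otherwise $u\in Dep(z)$, where $z\in S_q$ or $z$ entered $D_q$ earlier. If $u\in Dyn(z)$, use a gate of type $z$ for $\kappa\vee\lambda$. If $\neg u\in Dyn(\neg z)$, use a gate of type $\neg z$ for its negation. Either way we obtain a literal of type $z$ that equals $\kappa\vee\lambda$. If $z\in S_q$, take this literal as a test. Otherwise apply the induction hypothesis to it as a unit clause.

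**Clauses on initial values.** Let $\kappa$ now be a clause on the initial values of fluents that have no v-proposition. To *impose* $\kappa\vee\lambda$ means to add fresh fluents, propositions, tests and traps so that two conditions hold for all values of $y$ and of the fluents in $\kappa$:

1. the fresh fluents have initial values that satisfy the new constraints;
2. they have such values that also pass the new tests and traps if and only if $\kappa\vee\lambda$ holds.

We claim that $\kappa\vee\lambda$ can be imposed in two situations. In the first, $\kappa$ consists of literals of one type $u\in C_q$, and no law changes its fluents. In the second, $\kappa$ is a single fresh literal $e$ of a type $u\in A_q$. We use induction on the derivation of $(A_q,C_q)$.

- If $u\in D_q\cap U$, use the previous construction.
- If $u\in S_q\cap U$, take $e$ as a test, and let $tick_1$ cause $e$ under each literal of $\lambda$.
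- If $u$ enters $A_q$ because $u\in C_q$, use the first situation.
- If $u$ enters $A_q$ by (P2), take a fresh literal $e'$ of the earlier type in $Ini(u)\cap A_q$. Add $\mathbf{initially}(e,\{e'\})$.
- If $u$ enters $C_q$ by (P1) because $\neg l\in A_q$, take a fresh literal $e'$ of type $\neg l$. Add $\mathbf{initially}(\neg e',\neg\kappa)$.
- If $u$ enters $C_q$ by (P1) because of a type in $Ini(l)\cap A_q$, take a fresh literal $e'$ of that type and a fresh, initially false literal $h$ of type $l$. Add $\mathbf{initially}(h,\neg\kappa\cup\{e'\})$.

In the last three cases, $e'$ has no v-proposition, and the new constraint says that $e'$ implies $\kappa$. We finish by imposing $e'\vee\lambda$. Making $e'$ false gives condition 1. Condition 2 holds because $e'$ may be true exactly when $\kappa$ is. The depth of the induction depends only on $H$.

**The reduction.** Let $u,\neg u\in C_q$. Represent the variables $x$ by fluents of this sort without v-propositions, and impose every clause of $\chi$. A passing initial state exists for $y$ exactly when $\chi(y,\cdot)$ is satisfiable. This proves $\Sigma_2^P$-hardness.

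If $Ini=Sta$, replace each constraint $\mathbf{initially}(l,\varphi)$ from the last three cases by $\mathbf{if}(l,\varphi\cup\{c_0\})$. The initial states are unchanged. These laws mention no bits and are inactive after $tick_1$, so overwriting still gives a state.

### A Clash in $C'_g$

Wagner (1987) showed that the following problem is $\Theta_2^P$-hard. We are given CNFs $\phi_1,\dots,\phi_{2r}$ such that satisfiability of $\phi_{i+1}$ implies that of $\phi_i$, and we must decide whether an odd number of them are satisfiable. Equivalently, we must decide whether $\phi_{2i-1}$ is satisfiable and $\phi_{2i}$ is unsatisfiable for some $i$. We take the formulas to be single-signed and on disjoint variables.

Let $u,\neg u\in C'_g$. Every derivation in $(A'_g,C'_g)$ starts from the type $\neg g\in U$. For each $i$, take a fresh literal $m_i$ of type $\neg g$, and represent the variables of $\phi_{2i}$ by fluents of the sort of $u$. None of these fluents has a v-proposition.

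For each clause $\kappa$ of $\phi_{2i}$, add constraints by the induction above. When it reaches the starting type, use $m_i$ in place of a fresh literal and stop. The constraints form a chain of implications from $m_i$ to $\kappa$. They can always be satisfied with $m_i$ false. Some initial state contains $m_i$ exactly when $\phi_{2i}$ is satisfiable.

Treat the variables of $\phi_{2i-1}$ as bits, and compute its value in a control fluent $ok_i$ as before. Let the $i$th finishing action require $ok_i$ and $\neg m_i$. Use no sensing actions. A solution exists exactly when, for some $i$, $\phi_{2i-1}$ is satisfiable and $\phi_{2i}$ is not. The replacement for $Ini=Sta$ applies here too.

### A Relevant Negative Cycle

We again reduce from $\exists y\,\forall x\,\neg\chi$. Add $\neg d$ to every clause, where $d$ is a new variable. Let $\chi'$ be the single-signed form of the result, including the variable $\bar d$. For every $y$, the formula $\chi'$ has a model. It has a model with $d$ true exactly when $\chi(y,\cdot)$ is satisfiable.

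Traverse the negative cycle twice, obtaining pairs $(b_1,h_1),\dots,(b_p,h_p)$ with indices modulo $p$. Call $i$ a *flip* if $b_{i+1}=\neg h_i$. The number of flips is even and positive.

For each variable $z$ of $\chi'$ other than a bit, take fresh, initially false literals $z_1,\dots,z_p$ of types $h_1,\dots,h_p$. Add the static laws
$$\mathbf{if}(\neg z_i,\{c_1\}),\qquad
\begin{cases}\mathbf{if}(z_{i+1},\{c_2,\neg z_i\})&\text{if } i \text{ is a flip},\\ \mathbf{if}(z_{i+1},\{c_2,z_i\})&\text{otherwise.}\end{cases}$$

The action $tick_1$ always has a unique successor, and all the $z_i$ are false in every state at clock 1. After $tick_2$, each $z_{i+1}$ is therefore true exactly when the body of its law is true. These equivalences have exactly two solutions, because the number of flips is even. Both satisfy the successor equation on these fluents: the false $z_i$ stay false by inertia, and each true one is derived from the preceding flip.

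Let $i$ and $i'$ be consecutive flips. Then $z_{i'}$ is true exactly when $z_i$ is false. Read $z_i$ as the value of $z$. Apart from bit literals, the negation of a positive clause is a set of literals $\neg z_i$, of type $b_{i+1}$. The negation of a negative clause is a set of literals $\neg z_{i'}$, of type $b_{i'+1}$.

For each clause of $\chi'$, add a static law whose body consists of $c_2$ and the negation of the clause. Its head is a fresh, initially false literal $w$ of type $h_{i+1}$ or $h_{i'+1}$, respectively. Let $tick_2$ cause $\neg w$ unconditionally. The successors under $tick_2$ now correspond exactly to the models of $\chi'(y,\cdot)$. There is always one, so the instance is consistent. Take $L\ge3$.

The sort of $h_i$ is relevant. Hence a chain of gates with one input each copies a fluent of this sort, up to a fixed sign, to a literal $g$ whose type is in $T$ or in a member of $\mathcal Q$. Start the chain, after $tick_2$, from $d_i$ or from $\bar d_i$, chosen so that $g$ holds exactly when $d$ is false. Let the only finishing action require $g$.

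A solution exists exactly when, for some $y$, no model of $\chi'$ has $d$ true. This is the condition $\exists y\,\forall x\,\neg\chi$. □
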